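# How Many Descents? A Sharp Count for High-dimensional Binary Linear Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear classifier is trained on $n$ samples by gradient descent on the logistic loss, using the first $p$ of $d$ Gaussian features. For isotropic features, Deng, Kammoun and Thrampoulidis computed its risk as a function of $p/n$ and observed a double descent. We determine how many descents can occur when the features are correlated. Among covariances with condition number at most $\chi\ge2$, the largest number of descents of depth $\varepsilon$ beyond the interpolation threshold is of order $\log\chi\cdot\varepsilon^{-1}\log(1/\varepsilon)$. This holds for logistic data and for Gaussian mixtures. The upper bound applies to every covariance, and an explicit construction matches it in $\chi$ and $\varepsilon$ simultaneously. In particular, arbitrarily weak correlations can give the risk curve arbitrarily large total variation. With exponentially large condition numbers, the risk can be prescribed feature by feature within a fixed interval.

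## 1 Introduction

**Motivation.** Deng, Kammoun and Thrampoulidis [1] introduced a solvable model of double descent in classification. Isotropic Gaussian features are revealed one at a time, and a classifier is trained by gradient descent (GD) at each model size. Once the data become separable, GD returns the hard-margin support-vector machine (SVM). The risk curves computed in [1] have two local minima, one on each side of this threshold.

The authors ask how correlations between features affect these curves. They point out that asymptotic formulae are available [2], but that the shape of the curve is hard to read from them. They also observe that the margin is monotone in the model size, so it fails to show the rise and fall of the risk. We ask how much of the two-descent picture survives under a general covariance.

**Contributions.** A descent of depth $\varepsilon$ is a rise of the risk by at least $\varepsilon$ followed by a fall by at least $\varepsilon$. For both data models of [1], all $\chi\ge2$ and all small $\varepsilon$, we show that in the interpolating regime
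$$
\max_{\text{condition number}\,\le\,\chi}\ \#\{\text{descents of depth }\varepsilon\}\ \asymp\ \log\chi\cdot\frac1\varepsilon\log\frac1\varepsilon .
$$
Theorem 3.1 gives the upper bound and Theorem 3.2 the construction. Thus a polynomially conditioned covariance produces only $O(\log n)$ descents of a fixed depth. On the other hand, no bound on the total variation of the risk holds in any neighborhood of the identity covariance. Theorem 3.3 shows that, without control of the condition number, every sequence of $n/2$ values in a fixed interval is approximately a piece of a risk curve.

### 1.1 Related works

Montanari, Ruan, Sohn and Yan [2] computed the limiting SVM risk for correlated Gaussian features at a given ratio $p/n$. Like [1], they use the convex Gaussian min-max theorem (CGMT) [3, 4]. Our reduction to an auxiliary problem follows these works, in a form that is uniform over all covariances. The new step is to compare the auxiliary solutions across model sizes. Kini and Thrampoulidis [5] study a different modification of [1], namely the choice of loss.

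Multiple descents are well documented in regression, where they arise from anisotropic covariances [6, 7], kernels [8] and degenerate designs [9]. The closest work is that of Chen, Min, Belkin and Karbasi [10]. They prescribe the pattern of ascents and descents of least squares by choosing the distribution of each new feature. Theorem 3.3 is a classification counterpart that also prescribes the values of the risk. We are not aware of an earlier bound on the number of descents of a classifier that holds for all Gaussian covariances, or of a sharp count in terms of depth and conditioning.

The factor $\log(1/\varepsilon)$ comes from the norm of triangular truncation, studied by Kwapień and Pełczyński [11]. The dyadic proof of that bound, and the use of the Hilbert matrix to attain it, are classical.

## 2 Learning model

### 2.1 Data generation models

Fix a signal strength $r>0$ and a unit vector $e\in\mathbb R^d$. The $n$ training pairs $(x_i,y_i)$ are drawn independently from one of the two models of [1].

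- **Logistic model:** $x\sim\mathcal N(0,I)$ and $\mathbb P(y=1\mid x)=1/(1+\exp(-r\langle e,x\rangle))$.
- **Gaussian mixtures model:** $y=\pm1$ and $x\mid y\sim\mathcal N(yre,I)$.

In both cases $yx$ is the sum of $Ve$ and an independent $\mathcal N(0,I-ee^T)$ vector. The scalar $V$ has density $w$ with respect to $\mathcal N(0,1)$, where $w(v)=2/(1+\exp(-rv))$ or $w(v)=\exp(rv-r^2/2)$, respectively. Note that $w>0$ and $w'>0$.

### 2.2 Correlated features

Let $A$ be a deterministic invertible matrix with rows $a_1,\dots,a_d$. The model of size $p$ uses the features $\langle a_1,x\rangle,\dots,\langle a_p,x\rangle$. The feature covariance (within each class, for the mixture) is $\Sigma=AA^T$, and $\chi(\Sigma)$ denotes its condition number. This describes every Gaussian logistic model and every symmetric Gaussian mixture with nonsingular covariance and signal strength $r$. The setting of [1] is $A=I$.

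### 2.3 Classification rule

Let $p_\star$ be the smallest model size at which the training data are linearly separable. For $p<p_\star$, GD converges to the maximum-likelihood estimator. Its predictions depend only on the span of the features, so correlations add nothing to the curves of [1] in this regime.

We therefore consider $p\ge p_\star$. Here GD converges in direction [12] to
$$
\widehat\beta_p=\arg\min\Big\{\|\beta\|:\ y_i\sum_{j\le p}\beta_j\langle a_j,x_i\rangle\ge1\ \text{ for all }i\Big\}.
$$
Let $\rho_p$ be the cosine between $e$ and $\sum_{j\le p}\widehat\beta_{p,j}a_j$. The classification error is $\mathcal R_p=R(\rho_p)$, where
$$
R(\rho)=\mathbb P\big(\rho V+\sqrt{1-\rho^2}\,H\le0\big)
$$
and $H\sim\mathcal N(0,1)$ is independent of $V$. The function $R$ is smooth on $(-1,1)$, and $R'<0$ because $w(v)>w(-v)$ for $v>0$.

### 2.4 Counting descents

A *descent of depth $\varepsilon$* is a triple $p_\star\le p<p'<p''\le d$ with
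$$
\mathcal R_{p'}\ge\max(\mathcal R_p,\mathcal R_{p''})+\varepsilon .
$$
Let $\mathsf D_\varepsilon$ be the largest number of such triples whose intervals $(p,p'')$ are disjoint.

## 3 Sharp bounds

### 3.1 Asymptotic setting

Fix $\zeta\ge1$ and assume $n\le d\le\zeta n$. The matrix $A$ may depend on $n$ in any way. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the data model, $r$ and $\zeta$. The failure probabilities below are summable, so each conclusion also holds almost surely for all large $n$.

### 3.2 The number of descents

**Theorem 3.1 (Upper bound).** *For every $\varepsilon\in(0,1/2]$ there is $C_\varepsilon$ such that, for every $A$, with probability at least $1-C_\varepsilon n^{-2}$,*
$$
\mathsf D_\varepsilon\le C\,\log\big(2\chi(\Sigma)\big)\,\frac1\varepsilon\log\frac1\varepsilon .
$$

**Theorem 3.2 (Matching construction).** *For every $\chi_0>1$ there are $c,\varepsilon_0>0$, depending also on $\chi_0$, with the following property. For all $\chi\ge\chi_0$ and $\varepsilon\le\varepsilon_0$, there is a sequence of matrices $A$ with $\chi(\Sigma)\le\chi$ such that, with probability $1-O(n^{-2})$,*
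$$
\mathsf D_\varepsilon\ge c\,\log\chi\cdot\frac1\varepsilon\log\frac1\varepsilon .
$$
*The model sizes that witness these descents have distinct limiting ratios $p/n$.*

A curve of total variation $T$ has at most $T/(2\varepsilon)$ descents of depth $\varepsilon$. The curves of Theorem 3.2 therefore have total variation at least $c\log(1/\varepsilon)$, even for $\chi=1.01$.

### 3.3 Unrestricted covariances

**Theorem 3.3 (Prescribed risks).** *There is an interval $\mathcal I\subset(0,1/2)$ of positive length with the following property. For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all large $n$, all $1\le L\le n/2$ and all $t_1,\dots,t_L\in\mathcal I$, one can choose $p_0$ and $A$ with $\chi(\Sigma)\le C_\varepsilon^L$ so that, with probability at least $1-C_\varepsilon n^{-2}$,*
$$
p_\star\le p_0+1\qquad\text{and}\qquad\max_{j\le L}|\mathcal R_{p_0+j}-t_j|\le\varepsilon .
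$$

Alternating targets give a number of descents of fixed depth that is linear in $n$. For such targets, Theorem 3.1 shows that an exponentially large condition number is necessary.

Theorem 3.1 is proved in Appendix B, and the other two theorems in Appendix C.

## 4 Discussion

**The role of the margin.** The margin does not show whether the risk is rising or falling, but it limits how far the risk can travel. In the auxiliary problem, while the margin doubles, the risk sampled at any $N$ model sizes has variation $O(\log N)$ (Lemma B.3). The condition number enters only by bounding the number of doublings.

**The source of the oscillations.** The SVM combines correlated informative features as a ridge regression would. When one feature is added, the coefficients of all earlier features change. In our construction, these changes contribute a harmonic sum to the noise in the classifier, and the sign of the sum alternates. A feature that adds a fraction $N^{-2}$ to the signal then moves the risk by about $N^{-2}\log N$.

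## 5 Future work

We have not tracked the dependence of the constants on $r$ and $\zeta$, and we count descents only in the interpolating regime. We do not know whether independent features of unequal variances can produce the factor $\log(1/\varepsilon)$. The upper bound uses the rotational symmetry of the Gaussian law, so the count for other feature distributions is also open.

## A Main analysis tools

For $\theta\in\mathbb R^d$ write $\mu=\langle e,\theta\rangle$, $\theta_\perp=\theta-\mu e$ and $\alpha=\|\theta_\perp\|$. For $K\succeq0$ and $\theta\in\operatorname{ran}K$, put $\|\theta\|_K^2=\theta^TK^+\theta$. Let $K_p=\sum_{j\le p}a_ja_j^T$. The SVM direction maximizes $\min_iy_i\langle x_i,\theta\rangle/\|\theta\|_{K_p}$ over $\operatorname{ran}K_p$.

### A.1 The CGMT

Let $Z$ have $n$ independent $\mathcal N(0,I-ee^T)$ rows. Let $g\sim\mathcal N(0,I_n)$ and $\mathbf h\sim\mathcal N(0,(I-ee^T)/n)$ be independent. For compact sets $T,W$ and a continuous function $k$, define
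$$
\Phi=\max_{\theta\in T}\min_{\pi\in W}\ \pi^TZ\theta+k(\theta,\pi),\qquad
\phi=\max_{\theta\in T}\min_{\pi\in W}\ \alpha\,g^T\pi+\sqrt n\,\|\pi\|\langle\mathbf h,\theta\rangle+k(\theta,\pi).
$$
Then $\mathbb P(\Phi\ge0)\le2\mathbb P(\phi\ge0)$. If $T,W$ are convex and $k$ is concave-convex, then also $\mathbb P(\Phi\le0)\le2\mathbb P(\phi\le0)$ [3, 4].

### A.2 The auxiliary margin

For $X=m-\mu V-\alpha H$, set
$$
F(m,\mu,\alpha)=(\mathbb EX_+^2)^{1/2},\qquad P=\mathbb P(X>0),\qquad\psi=\mathbb E[VX_+]/P .
$$
The function $F$ is convex, positively homogeneous, and smooth for $\alpha>0$. Gaussian integration by parts and Euler's identity give
$$
F\partial_mF=\mathbb EX_+,\quad F\partial_\mu F=-P\psi,\quad F\partial_\alpha F=\alpha P,\quad F^2=m\mathbb EX_+-\mu P\psi+\alpha^2P.\tag{A.1}
$$

Fix $h\perp e$ with $\|h\|\le B:=\sqrt\zeta+1$. When $\langle h,\theta\rangle>0$, define the *auxiliary margin* $m(\theta)$ by
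$$
F(m(\theta),\mu,\alpha)=\langle h,\theta\rangle .
$$
Set $m(0)=0$, and $m=-\infty$ elsewhere. Let $2c_0=\min_{\mu^2+\alpha^2=1}F(0,\mu,\alpha)>0$ and
$$
\Omega=\{\theta:\|\theta\|\le2,\ \langle h,\theta\rangle\ge c_0\}.
$$
A unit vector with $m\ge0$ has $\langle h,\theta\rangle\ge2c_0$, so $\Omega$ contains a ball of radius $c$ around it.

On $\Omega$ we have $\alpha\ge c_0/B$. Hence
$$
m(\theta)=f\big(\langle e,\theta\rangle,\langle h,\theta\rangle,\|\theta\|^2/2\big),\qquad
\nabla m(\theta)=\frac{Fh+P\psi e-P\theta_\perp}{\mathbb EX_+}.\tag{A.2}
$$
Here $f$ does not depend on $d$ or $h$. It is smooth near a fixed compact convex set that contains its arguments for all $\theta\in\Omega$.

**Lemma A.1.** *The function $m$ is concave and positively homogeneous. If $\langle h,\theta\rangle>0$ and $v$ is not parallel to $\theta$, then $v^T\nabla^2m(\theta)v<0$. On $\Omega$,*
$$
-\nabla^2m(\theta)\succeq c\,(I-\theta\theta^T/\|\theta\|^2).\tag{A.3}
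$$
*For unit vectors $u,u'\in\Omega$,*
$$
m\big(\tfrac{u+u'}2\big)\ge\tfrac{m(u)+m(u')}2+c\|u-u'\|^2,\tag{A.4}
$$
$$
c\|u-u'\|^2\le\langle\nabla m(u'),u\rangle-m(u)\le C\|u-u'\|^2.\tag{A.5}
$$

*Proof.* Homogeneity is inherited from $F$. Differentiating the definition of $m$ twice along $v$ gives
$$
-\ddot m\,\partial_mF=\frac1F\Big(\mathbb E[\dot X^2\mathbb 1_{X>0}]-\frac{(\mathbb E\dot XX_+)^2}{\mathbb EX_+^2}\Big)+\ddot\alpha\,\partial_\alpha F,\qquad\dot X=\dot m-\dot\mu V-\dot\alpha H.
$$
Both terms are nonnegative. Since $(V,H)$ has a positive density, the first vanishes only if $(\dot m,\dot\mu,\dot\alpha)$ is proportional to $(m,\mu,\alpha)$. The second vanishes only if $v_\perp$ is parallel to $\theta_\perp$. Together these force $v$ to be parallel to $\theta$.

The quantity $\ddot m$ depends continuously on the Gram matrix of $e,h,\theta,v$. Compactness and $\nabla^2m(\theta)\theta=0$ now give (A.3).

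The chord $[u,u']$ lies in $\Omega$, and its midpoint has norm at least $c_0/B$. So at each point of the chord, the component of $u-u'$ orthogonal to that point has norm at least $c\|u-u'\|$. Integrating along the chord and using $\langle\nabla m(u'),u'\rangle=m(u')$ gives (A.4) and (A.5). ∎

Let $M(K)$ be the supremum of $m$ over unit vectors in $\operatorname{ran}K$. It is at most $C$. If $M(K)>0$, then $m(\theta)-\|\theta\|_K^2/2$ has a unique maximizer on $\operatorname{ran}K$, characterized by
$$
\theta=K\nu,\qquad\nu=\nabla m(\theta).\tag{A.6}
$$
We call $u=\theta/\|\theta\|$ the *auxiliary classifier* and $R(\langle e,u\rangle)$ the *auxiliary risk*. Neither changes when $K$ is rescaled. With $\gamma=\max m/\|\cdot\|_K$, homogeneity gives
$$
\gamma^2=m(\theta)=\nu^TK\nu,\qquad\|\theta\|=\gamma^2/m(u).
$$
If $K\preceq K'$, and primes denote the quantities for $K'$, then
$$
\gamma^2\le\gamma'^2\le\nu^TK'\nu,\qquad\|u-u'\|^2\le C\,m(u)\,(\gamma'/\gamma-1).\tag{A.7}
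$$
The first inequality is monotonicity. The second follows from $\gamma'^2=m(\theta')\le\langle\nu,\theta'\rangle=\nu^TK'\nu'$ and Cauchy–Schwarz. The third follows from (A.5) and $\langle\nu',\theta\rangle=\nu'^TK\nu\le\gamma\gamma'$.

### A.3 Reduction to the auxiliary problem

Write $u_p$ for the auxiliary classifier of $K_p$. The next lemma lets us use one vector $h$ for all model sizes.

**Lemma A.2.** *Fix a small $\delta>0$. There are a deterministic set of* typical *vectors $h\perp e$ with $\|h\|\le B$, and an event $\mathcal E$ of the training data with probability $1-O(n^{-2})$, such that the following hold uniformly in $A$.*

1. *With probability tending to one, every $h\perp e$ within $\delta/4$ of $\mathbf h$ is typical.*
2. *On $\mathcal E$, for each typical $h$ and each $p\ge p_\star$, there is a unit vector $\tilde u_p\in\Omega\cap\operatorname{ran}K_p$ with $m(\tilde u_p)\ge-C\delta$ and $|\langle e,\tilde u_p\rangle-\rho_p|\le\delta$. If $M(K_p)>0$, then $\|\tilde u_p-u_p\|\le C\sqrt\delta$.*
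3. *On $\mathcal E$, if $M(K_p)\ge C\delta$ for a typical $h$, then $p\ge p_\star$.*

*Proof.* Let $S_p$ be the unit sphere of $\operatorname{ran}K_p$. Cover it by $O(1/\delta)$ closed slabs on which $\mu$ varies by at most $\delta$. For compact $T\subset S_p$ and $t\ge0$, put
$$
\Lambda(T,t;h)=\max_{\theta\in T}\ \langle h,\theta\rangle-F(t\|\theta\|_{K_p},\mu,\alpha),\qquad\bar\Lambda(T,t)=\mathbb E\Lambda(T,t;\mathbf h).
$$
The function $\bar\Lambda(S_p,\cdot)$ is continuous and decreases to $-\infty$. Let $t_p$ solve $\bar\Lambda(S_p,t_p)=\delta$ if $\bar\Lambda(S_p,0)\ge\delta$, and let $t_p=0$ otherwise.

Call $h$ typical if $\|h\|\le B$ and $|\Lambda-\bar\Lambda|\le\delta/2$ for all $p$, for $t\in\{0,t_p\}$, and for $T$ equal to $S_p$ or one of its slabs. Since $\Lambda$ is 1-Lipschitz in $h$, Gaussian concentration gives part 1, with exponentially small failure probability.

Condition on the vector $\mathbf V=(V_i)$. Apply the CGMT with $W$ the probability simplex and $k=\mu\,\pi^T\mathbf V-t_p\|\theta\|_{K_p}$. Then
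$$
\Phi=\max_{\theta\in T}\ \min_iy_i\langle x_i,\theta\rangle-t_p\|\theta\|_{K_p}.
$$
Let $F_n=n^{-1/2}\|(t_p\|\theta\|_{K_p}\mathbf 1-\mu\mathbf V-\alpha g)_+\|$. By Cauchy–Schwarz, the inner minimum in $\phi$ is positive if $\langle\mathbf h,\theta\rangle>F_n$. It is negative if $F_n>\max(\langle\mathbf h,\theta\rangle,0)$, as one sees by taking $\pi$ proportional to the positive part in $F_n$.

Uniformly over unit $\theta$ and over $p$, the difference between $F_n$ and $F(t_p\|\theta\|_{K_p},\mu,\alpha)$ is at most the 2-Wasserstein distance between the empirical law of $(V_i,g_i)$ and the law of $(V,H)$. This law has moments of all orders, so the distance exceeds $\delta/4$ with probability $O(n^{-3})$ [13, Theorem 2]. A union bound gives an event $\mathcal E$ on which, for every $p$:

- If $\bar\Lambda(S_p,0)\ge\delta$, the data are separable with margin greater than $t_p$. This uses the convex CGMT on the unit ball of $\operatorname{ran}K_p$.
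- No slab with $\bar\Lambda(T,t_p)\le-\delta$ contains a direction of margin at least $t_p$.

Now fix a typical $h$ and $p\ge p_\star$. On $\mathcal E$, the SVM direction lies in a slab with $\Lambda(T,t_p;h)\ge-2\delta$. Let $\tilde u_p$ attain this maximum. It lies in $\Omega$, since $\langle h,\tilde u_p\rangle\ge2c_0-2\delta$.

For $\theta\in\Omega$, convexity and compactness give $\partial_mF\ge c$ between $m(\theta)$ and any nonnegative number. Since also $\Lambda(S_p,t_p;h)\le2\delta$, we obtain
$$
m(\tilde u_p)-t_p\|\tilde u_p\|_{K_p}\ge-C\delta,\qquad m(\theta)-t_p\|\theta\|_{K_p}\le C\delta\quad\text{for }\theta\in\operatorname{ran}K_p,\ \|\theta\|\le1 .
$$
If $M(K_p)>0$, then $m(u_p)\ge t_p\|u_p\|_{K_p}$, because either $t_p=0$ or $\Lambda(S_p,t_p;h)>0$. Applying (A.4) to $u_p$ and $\tilde u_p$ proves part 2. Part 3 follows from $\Lambda(S_p,0;h)\ge cM(K_p)$, valid when $M(K_p)>0$. ∎

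## B Proof of Theorem 3.1

### B.1 Triangular truncation

For a path $f_0,\dots,f_N$ in a Euclidean space, write $\Delta f_j=f_{j+1}-f_j$ and
$$
[f]=\max_{|\sigma_j|\le1}\Big\|\sum_j\sigma_j\Delta f_j\Big\|=\max_{\|v\|\le1}\sum_j|\langle v,\Delta f_j\rangle| .
$$
For a scalar path, this is the total variation. Fix $\ell\ge1+\lceil\log_2N\rceil$.

**Lemma B.1** (cf. [11]). *If $|\sigma_j|,|\sigma'_k|\le1$, then*
$$
\Big|\sum_{j<k}\sigma_j\sigma_k'\langle\Delta f_j,\Delta g_k\rangle\Big|+\sum_k|\langle\Delta f_k,\Delta g_k\rangle|\le\ell\,[f][g].
$$
*In particular, $\sum_{k\ge j}|\langle f_k-f_j,\Delta g_k\rangle|\le\ell[f][g]$ for every $j$.*

*Proof.* Group the pairs $j<k$ by the highest binary digit at which they differ. Each of the $\lceil\log_2N\rceil$ groups contributes a sum $\sum_a\langle X_a,Y_a\rangle$. Here the $X_a$ are sums of $\sigma_j\Delta f_j$ over disjoint index sets, and likewise for the $Y_a$. With independent random signs $\epsilon_a$, this sum equals $\mathbb E\langle\sum\epsilon_aX_a,\sum\epsilon_aY_a\rangle$, whose absolute value is at most $[f][g]$. The diagonal is treated in the same way. ∎

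### B.2 Variation of the auxiliary classifier

Take model sizes $p_0<\dots<p_N$ with $0<M(K_{p_0})\le M(K_{p_N})\le\omega^2$, where $\omega\le C$. Index their auxiliary quantities by $j$. Put $m_j=m(u_j)\le\omega^2$ and $q_j=\|\theta_j\|=\gamma_j^2/m_j$.

**Lemma B.2.** *Let $U=[u]$ and $t=\log(\gamma_N/\gamma_0)$. There is $c_1>0$ such that, if*
$$
U\le\frac{c_1m_0}{\omega\ell}\qquad\text{and}\qquad t\le\frac{c_1}\ell,\tag{B.1}
$$
*then $m_N\le2m_0$ and $U^2\le Cm_0t$.*

*Proof.* The constants below do not depend on $c_1\le1$. Note that $\ell U\le c_1\omega\le Cc_1$.

**Step 1: a positivity constraint.** Let $\beta_j\in\mathbb R^d$ have entries $\langle a_i,\nu_j\rangle$ for $i\le p_j$, and zeros afterwards. Because the features are nested, (A.6) gives
$$
\langle\beta_j,\beta_k\rangle=\nu_j^TK_{p_j}\nu_k=\langle\theta_j,\nu_k\rangle\qquad(j\le k).
$$
Thus $\langle\Delta\beta_j,\Delta\beta_k\rangle=\langle\Delta\theta_j,\Delta\nu_k\rangle$ for $j<k$. By (A.5),
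$$
0\le\|\Delta\beta_j\|^2\le\gamma_{j+1}^2-\gamma_j^2-cq_j\|\Delta u_j\|^2 .
$$
Also $\gamma_N^2-\gamma_0^2\le Cq_0m_0t$. Summing over $j$, and expanding $\|\sum\sigma_j\Delta\beta_j\|^2\ge0$, we find for all signs $\sigma_j$ that
$$
\sum_jq_j\|\Delta u_j\|^2\le Cq_0m_0t,\qquad-2\sum_{j<k}\sigma_j\sigma_k\langle\Delta\theta_j,\Delta\nu_k\rangle\le Cq_0m_0t.\tag{B.2}
$$

**Step 2: linearizing the gradient.** The vectors $\Delta u_k$ and $u_k+u_{k+1}$ are orthogonal. Hence $\langle u_0,\Delta u_k\rangle=\langle u_0-u_k,\Delta u_k\rangle-\|\Delta u_k\|^2/2$, and Lemma B.1 gives
$$
\sum_k|\langle u_0,\Delta u_k\rangle|\le\ell U^2.\tag{B.3}
$$
Let $z_k=(\langle e,u_k\rangle,\langle h,u_k\rangle,1/2)$, so that $\sum_k\|\Delta z_k\|\le CU$. Let $L_k$ be the matrix with columns $e,h,u_k$, and let $Q=-\nabla^2m(u_0)$. By (A.2),
$$
\Delta\nu_k=\partial_3f(z_k)\Delta u_k+L_{k+1}\big(\nabla f(z_{k+1})-\nabla f(z_k)\big),\qquad-Q=\partial_3f(z_0)I+L_0\nabla^2f(z_0)L_0^T .
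$$
Moreover $\|L_{k+1}-L_0\|\le U$ and $\|\Delta z_k-L_0^T\Delta u_k\|=|\langle u_0,\Delta u_k\rangle|$. Taylor's formula and (B.3) now give
$$
\Delta\nu_k=-Q\Delta u_k+s_k\Delta u_k+\xi_k,\qquad|s_k|\le CU,\qquad\sum_k\|\xi_k\|\le C\ell U^2,\tag{B.4}
$$
where $s_k=\partial_3f(z_k)-\partial_3f(z_0)$. In particular $[\nu]\le CU$.

**Step 3: the norms $q_j$ are nearly constant.** For a unit vector $v\in\operatorname{ran}K_{p_N}$ and $s=c\omega$,
$$
(1+s)\omega^2\ge m(u_0+sv)\ge s\langle\nu_0,v\rangle-Cs^2 .
$$
So the projection of $\nu_0$ onto $\operatorname{ran}K_{p_N}$ has norm at most $C\omega$. Write
$$
\Delta m_j=\langle\nu_0,\Delta u_j\rangle+\langle\nu_j-\nu_0,\Delta u_j\rangle+O(\|\Delta u_j\|^2).
$$
Lemma B.1 yields $[m]\le C\omega U+C\ell U^2\le Cc_1m_0/\ell$. For small $c_1$, this gives $m_N\le2m_0$. Since $\gamma_j$ is increasing and $t\le c_1/\ell$, it also gives
$$
[q]\le Cc_1q_0/\ell.\tag{B.5}
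$$

**Step 4: conclusion.** Choose signs such that $Y=\sum_j\sigma_j\Delta u_j$ has norm $U$. In the second inequality of (B.2), substitute
$$
\Delta\theta_j=q_0\Delta u_j+(q_j-q_0)\Delta u_j+(\Delta q_j)u_{j+1}.
$$
The middle term contributes at most $C[q]\ell U^2$ in absolute value, by Lemma B.1. So does the last term. Indeed, (A.5) gives $|\langle u_k,\Delta\nu_k\rangle|\le C\|\Delta u_k\|^2$, and therefore
$$
\sum_{k>j}|\langle u_{j+1},\Delta\nu_k\rangle|\le\sum_{k>j}|\langle u_k-u_{j+1},\Delta\nu_k\rangle|+C\sum_k\|\Delta u_k\|^2\le C\ell U^2 .
$$

In the first term, substitute (B.4). The $s_k$ contribute $O(q_0\ell U^3)$ by Lemma B.1. The $\xi_k$ contribute the same order, since each is paired with a partial sum of norm at most $U$. By (B.1) and (B.5), all four errors are $O(c_1q_0U^2)$. Dividing by $q_0$, we obtain
$$
Y^TQY-\sum_j\Delta u_j^TQ\Delta u_j\le Cm_0t+Cc_1U^2 .
$$
The sum on the left is at most $Cm_0t$, by (B.2) and (B.5). By (B.3), $|\langle u_0,Y\rangle|\le U/2$, so (A.3) gives $Y^TQY\ge cU^2$. Taking $c_1$ small completes the proof. ∎

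**Lemma B.3.** *If $\gamma_N\le2\gamma_0$, then $[u]\le C\omega\log(2N)$.*

*Proof.* Fix $\ell=1+\lceil\log_2N\rceil$ and cut the path greedily. A piece that starts at $i$ ends at the first $i'$ for which (B.1) fails on $[i,i']$, or at $N$ if there is none. Let $U$ and $t$ refer to this piece. Lemma B.2 on $[i,i'-1]$, together with (A.7) for the final step, gives $U^2\le Cm_it$.

If the first condition in (B.1) fails, then $U=U^2/U\le C\omega\ell t$. If the second fails, then $U\le C\omega\sqrt t\le C\omega\ell t$. The last piece has $U\le C\omega$ in any case. The values of $t$ sum to at most $\log2$, which proves the claim. ∎

### B.3 Counting

Apply Lemma A.2 with $\delta=c\varepsilon^2$, fix a typical $h$, and work on $\mathcal E$. Both $M(K_p)$ and $\gamma_p$ are nondecreasing in $p$.

Consider first the sizes $p\ge p_\star$ with $M(K_p)\le\delta$. By (A.4), their vectors $\tilde u_p$ are within $C\sqrt\delta$ of each other. For small $c$, no descent of depth $\varepsilon$ lies among these sizes. At all later sizes, the true and auxiliary risks differ by at most $\varepsilon/4$.

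Divide the later sizes into $O(\log(1/\varepsilon))$ levels on which $\omega^2/4<M(K_p)\le\omega^2$, with $\omega$ a power of two. The nonzero eigenvalues of $K_p$ are those of a principal submatrix of $\Sigma$. Hence
$$
\lambda_{\min}(\Sigma)^{1/2}M(K_p)\le\gamma_p\le\lambda_{\max}(\Sigma)^{1/2}M(K_p).
$$
Each level therefore splits into $O(\log(2\chi(\Sigma)))$ intervals on which $\gamma_p$ at most doubles.

Suppose that one interval contains $k\ge1$ disjoint descents. The function $R$ is Lipschitz on the cosines of unit vectors in $\Omega$, so Lemma B.3 gives $k\varepsilon/2\le C\omega\log(4k)$. This implies first $k\le C\varepsilon^{-2}$, and then $k\le C\omega\varepsilon^{-1}\log(1/\varepsilon)$.

Sum this bound over the intervals, using $\sum\omega\le C$ over the levels. Each boundary between intervals cuts at most one descent, and there are $O(\log(2\chi(\Sigma))\log(1/\varepsilon))$ boundaries. This proves Theorem 3.1. ∎

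## C The constructions

### C.1 A scalar system

The function $t\mapsto\mathbb E\min(H+tV,0)^2$ equals $1/2$ at zero. Its derivative there is negative, because $\mathbb EV>0$. Fix $\kappa_1<\kappa_2<1/2$ above its infimum over $t>0$. With $\mu=1$, consider the following equations for $(m,\alpha)$:
$$
P\,(1+\vartheta\psi)=\kappa,\qquad\alpha^2=F^2/\kappa+\xi\psi.\tag{C.1}
$$

**Lemma C.1.** *For some $\xi_0>0$, the system (C.1) has a solution that is smooth in $(\xi,\vartheta,\kappa)\in[0,\xi_0]\times[0,1]\times[\kappa_1,\kappa_2]$. Along it, $m,\alpha,\psi\in[c,C]$. The function $\mathcal S(\xi,\vartheta,\kappa)=R((1+\alpha^2)^{-1/2})$ satisfies $|\partial_\xi\mathcal S|\ge c$.*

*Proof.* At $\xi=0$, the second equation defines a function $m(\alpha)$. It is the auxiliary margin of $e+\alpha h/\|h\|$ when $\|h\|^2=\kappa$, so $m''<0$ by Lemma A.1. It is positive exactly when $\mathbb E\min(H+V/\alpha,0)^2<\kappa$. This holds on a nonempty open interval with compact closure in $(0,\infty)$.

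On this interval, $m(\alpha)/\sqrt{1+\vartheta\alpha^2}$ attains a maximum. Its critical points are the zeros of
$$
E(\alpha)=(1+\vartheta\alpha^2)m'-\vartheta\alpha m=\frac{\alpha}{\mathbb EX_+}\big(\kappa-P(1+\vartheta\psi)\big).
$$
The second expression uses two consequences of (A.1):
$$
m'\,\mathbb EX_+=\alpha(\kappa-P),\qquad m\,\mathbb EX_+=\alpha^2(\kappa-P)+P\psi .
$$
At any zero, $E'=(1+\vartheta\alpha^2)m''-\vartheta m/(1+\vartheta\alpha^2)<0$. So the zero is unique and simple, and it gives a solution of (C.1) with nonsingular Jacobian. At this solution $m\mathbb EX_+=(1+\vartheta\alpha^2)P\psi$, so $\psi>0$. The implicit function theorem and compactness extend it to small $\xi$.

It remains to show that $\partial_\xi\alpha\ne0$ at $\xi=0$. Integration by parts in $V$ gives
$$
\partial_m(P+\vartheta P\psi)=\partial_mP+\vartheta\,\mathbb E[V\mathbb 1_{X>0}]=(1-\vartheta)\partial_mP+\vartheta\,\mathbb E\Big[\frac{w'(V)}{w(V)}\mathbb 1_{X>0}\Big]>0 .
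$$
If $\partial_\xi\alpha=0$, the first equation of (C.1) forces $\partial_\xi m=0$. The second then forces $\psi=0$, a contradiction. Since $R'<0$, the claim follows after shrinking $\xi_0$. ∎

### C.2 Noise features and signal features

We use *noise rows*, which are orthogonal and have squared length $b$, and *signal rows* $s_je+v_j$. Let $\Pi$ project onto the span of the noise rows. The vector $e$, the range of $\Pi$ and the span of the $v_j$ are mutually orthogonal. Thus
$$
K=b\Pi+\sum_j(s_je+v_j)(s_je+v_j)^T .
$$
Let $G$ be the Gram matrix of the $v_j$, let $S=\|s\|^2$, and define
$$
J(\lambda)=s^T(I+G/\lambda)^{-1}s,\qquad D(\lambda)=\lambda J'(\lambda)=J(\lambda)-\|(I+G/\lambda)^{-1}s\|^2 .
$$
Let $\psi_->0$ be the minimum of $\psi$ in Lemma C.1.

**Lemma C.2.** *Let $\eta>0$ be small enough. Suppose that $0<S\le b$, $s^TGs\le2\eta S^2$, $h\perp v_j$ for all $j$, and $\|\Pi h\|^2=\kappa\in[\kappa_1,\kappa_2]$. Then the equation*
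$$
\lambda=\psi(\xi,\vartheta,\kappa)\,J(\lambda),\qquad\xi=D(\lambda)/J(\lambda),\quad\vartheta=J(\lambda)/b,\tag{C.2}
$$
*has a unique solution $\lambda\ge\psi_-S/2$, and $\lambda\le CS$. Moreover $M(K)\ge c$, and the auxiliary risk is $\mathcal S(\xi,\vartheta,\kappa)$.*

*Proof.* For $\lambda\ge\psi_-S/2$, both $S-J$ and $D$ lie between $0$ and $s^TGs/\lambda\le C\eta S$. Diagonalizing $G$ shows that the first two derivatives of $J$ and $D$ in $\log\lambda$ are $O(D)$. So the right side of (C.2) maps this half-line into itself and is an $O(\eta)$-contraction in $\log\lambda$.

At the fixed point, put $\beta=\psi(\lambda I+G)^{-1}s$. Then $s^T\beta=1$ and $\beta^TG\beta=\psi^2D/\lambda=\xi\psi$. Define
$$
\theta=e+\sum_j\beta_jv_j+\frac F\kappa\,\Pi h .
$$
By (C.1), $\|\theta_\perp\|=\alpha$ and $\langle h,\theta\rangle=F$. Hence $m(\theta)=m\ge c$, and $M(K)\ge c$. Finally,
$$
\lambda\theta=K\big((F/P)h+\psi e-\theta_\perp\big).
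$$
On the signal rows this is $\lambda\beta=\psi s-G\beta$. On the noise rows it is $1+\lambda/b=\kappa/P$, which is the first equation of (C.1). By (A.2), a positive multiple of $\theta$ satisfies (A.6). ∎

### C.3 One oscillating block

Fix a small $\eta$ and a large integer $N$. Let $T$ be the symmetric $N\times N$ matrix with zero diagonal and
$$
T_{ij}=\frac{(-1)^j-(-1)^i}{2\pi(j-i)}\qquad(i\ne j).
$$
Hilbert's inequality states that the matrix with off-diagonal entries $1/(j-i)$ and zero diagonal has norm at most $\pi$. Therefore $\|T\|\le1$. A subscript $[j]$ will denote the leading $j\times j$ block of a matrix, or the first $j$ entries of a vector. The numbers $\tau_j=\mathbf 1^TT_{[j]}\mathbf 1$ satisfy
$$
\tau_j-\tau_{j-1}=(-1)^j\frac2\pi\sum_{l<j,\ l\text{ odd}}\frac1l=(-1)^j\frac{\log j}\pi+O(1).\tag{C.3}
$$

Suppose that the rows chosen so far satisfy Lemma C.2, with values $S_0,\lambda_0,\kappa_0$. Given $\varsigma\in[\eta S_0,S_0]$, put
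$$
g=\frac{\lambda_0}{\lambda_0+\varsigma}\ge c,\qquad gI+\eta'T=U^TU,
$$
where $\eta'=c\eta^2$ and $U$ is upper triangular. Append $N$ signal rows whose vectors $v_j$ lie in unused dimensions. Their Gram matrix and signal coefficients are
$$
G^{\rm new}=\lambda_0\big((UU^T)^{-1}-I\big),\qquad s^{\rm new}=\frac{\sqrt{S_0}}N\,U^{-T}\mathbf 1 .
$$
If the constant in $\eta'$ is small, the spectrum of $G^{\rm new}$ lies in $[(1-\eta)\varsigma,(1+\eta)\varsigma]$. Also $\|s^{\rm new}\|^2\le CS_0/N$.

Because $U$ is triangular,
$$
(I+G^{\rm new}_{[j]}/\lambda_0)^{-1}s^{\rm new}_{[j]}=\frac{\sqrt{S_0}}N\,U_{[j]}\mathbf 1 .
$$
The first $j$ new rows therefore add functions $S_0J_j$ and $S_0D_j$ to $J$ and $D$, with
$$
J_j(\lambda_0)=\frac j{N^2},\qquad D_j(\lambda_0)=\frac{(1-g)j-\eta'\tau_j}{N^2}.\tag{C.4}
$$
Before each new signal row, insert noise rows that increase $\kappa$ by the same amount $\Delta\kappa=O(N^{-2})$. Assume that the hypotheses of Lemma C.2 continue to hold; we check this in Section C.4. Let $\bar{\mathcal R}_j$ be the auxiliary risk after the $j$-th new signal row.

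The functions $J_j,D_j$ and their derivatives in $\log\lambda$ are $O(1/N)$. By the contraction property, the new fixed point has $\log(\lambda_j/\lambda_0)=O(1/N)$. Replacing $J_j,D_j$ by their values at $\lambda_0$ thus costs $O(N^{-2})$. Linearizing (C.2) shows that $\log(\lambda_j/\lambda_0)$ is, up to $O(N^{-2})$, a linear form in $J_j(\lambda_0)$, $D_j(\lambda_0)$ and $j\Delta\kappa$. Its coefficients are bounded and do not depend on $j$. Linearizing $\mathcal S$ gives
$$
\bar{\mathcal R}_j=\bar{\mathcal R}_0+b_1J_j(\lambda_0)+b_2D_j(\lambda_0)+b_3\,j\Delta\kappa+O(N^{-2}),
$$
where $b_1,b_2,b_3$ are bounded and do not depend on $j$.

The old functions $J/S_0$ and $D/S_0$ have derivatives $O(\eta)$ in $\log\lambda$. So the motion of $\lambda$ contributes only $O(\eta)$ to $b_2$, and $b_2=\partial_\xi\mathcal S+O(\eta)$. For small $\eta$, Lemma C.1 gives $|b_2|\ge c$. By (C.3) and (C.4),
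$$
\bar{\mathcal R}_j-\bar{\mathcal R}_{j-1}=-(-1)^j\,\frac{b_2\eta'}\pi\,\frac{\log j}{N^2}+O(N^{-2}).\tag{C.5}
$$
For large $N$, the indices $j\ge N/2$ give at least $N/5$ disjoint descents of the auxiliary risk. Each has depth at least $c_2N^{-2}\log N$, where $c_2>0$ depends on $\eta$.

### C.4 Proof of Theorem 3.2

Start with $\lfloor\kappa_1n\rfloor$ noise rows and the signal row $e$, so that $S=1$. For $b\ge1+\eta$, append $L=\lfloor cN\log b\rfloor$ blocks. Take $c$ small enough that $S\le(1+C/N)^L\le b$ throughout.

Set $\Delta\kappa=(\kappa_2-\kappa_1)/(NL)$, and insert $\lfloor n\Delta\kappa\rfloor$ noise rows before each signal row of each block. Then $\Delta\kappa=O(N^{-2})$, with a constant depending on $\eta$. Complete $A$ by an orthonormal basis of the orthogonal complement of all these rows. We use two choices of parameters.

- **Large $\chi$.** Fix $\eta$ and take $\varsigma=\eta S_0$ in each block. Then $G\preceq2\eta S\,I$, so Lemma C.2 applies throughout. We have $\lambda_{\max}(\Sigma)\le2b$. On the signal rows, split a coefficient vector as $\beta=(\beta_0,\beta')$, where $\beta_0$ corresponds to the row $e$. Then
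$$
\beta^T\Sigma\beta\ge(s^T\beta)^2+\tfrac\eta2\|\beta'\|^2,\qquad|\beta_0|\le|s^T\beta|+\sqrt b\,\|\beta'\| .
$$
Hence $\chi(\Sigma)\le Cb^2$. For $\chi$ above a constant $\chi_1$, we may take $b=c\sqrt\chi$.

- **$\chi_0\le\chi\le\chi_1$.** Take $b=1+\eta$ and $\varsigma=1$. The appended signal coefficients have total squared norm at most $\eta$, so $s^TGs\le2\eta$ and Lemma C.2 again applies. Now $\Sigma=I+O(\sqrt\eta)$ in operator norm. Thus $\chi(\Sigma)\le\chi_0$ for small $\eta$.

In both cases $\log b\ge c\log\chi$, with $c$ depending on $\chi_0$. Let $N$ be the largest integer with $c_2N^{-2}\log N\ge2\varepsilon$. For small $\varepsilon$ it is large, and $N^2\ge c\,\varepsilon^{-1}\log(1/\varepsilon)$. The auxiliary risk then has at least
$$
LN/5\ge c\,\log\chi\cdot\varepsilon^{-1}\log(1/\varepsilon)
$$
disjoint descents of depth $2\varepsilon$.

It remains to pass to the true risk. The numbers of signal rows and of batches of noise rows do not depend on $n$. Modify $\mathbf h$ by removing its component in the span of the $v_j$, and by rescaling its component on each batch to the prescribed squared norm, $\kappa_1$ or $\Delta\kappa$. The change tends to zero in probability. By Lemma A.2, for large $n$ there is therefore a typical $h$ with exactly the properties assumed above.

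Since $M(K_p)\ge c$ at the model sizes considered, Lemma A.2 with small $\delta$ shows that the data are separable there. It also shows that the true and auxiliary risks differ by at most $\varepsilon/2$. Consecutive sizes differ by $n\Delta\kappa+O(1)$, which gives the last assertion of the theorem. ∎

### C.5 Proof of Theorem 3.3

Apply Lemma C.2 with $\kappa=\kappa_1$ and a single signal row $e+v$, where $\|v\|^2=g\in[\eta,2\eta]$. Then $J=\lambda/(\lambda+g)$ and $\xi=g/(\lambda+g)$, so (C.2) gives $\xi\psi=g$.

For small $\eta$, the map $\xi\mapsto\xi\psi$ has derivative bounded below on the relevant range $\xi=O(\eta)$. Since $\vartheta\le1/b$, the auxiliary risk is
$$
\mathcal S(\xi(g),0,\kappa_1)+O(1/b),\qquad\text{where }\ \xi(g)\,\psi(\xi(g),0,\kappa_1)=g .
$$
The main term is continuous and strictly monotone in $g$. Let $\mathcal I$ be its range, and choose $g_j$ so that it equals $t_j$.

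Let $\Gamma$ be a large constant. Take $p_0=\lfloor\kappa_1n\rfloor$ noise rows of length $\Gamma^{L+1}$, followed by
$$
a_{p_0+j}=\Gamma^j\big(e+\sqrt{g_j}\,f_j\big),\qquad j=1,\dots,L,
$$
where the $f_j$ are unused orthonormal directions. Complete $A$ with the row $e$ and an orthonormal basis of the remaining space. Then $\|A\|\le C\Gamma^{L+1}$ and $\|A^{-1}\|\le C\sqrt L$. For fixed $\Gamma$, the condition number is thus at most exponential in $L$.

Fix $j$ and put $K'=\Gamma^{-2j}K_{p_0+j}$. Let $K$ be the part of $K'$ that comes from the noise rows and the $j$-th signal row. It has the form just analyzed, with $b\ge\Gamma^2$, and
$$
K\preceq K'\preceq K+C\Gamma^{-2}I .
$$
Since $\max_j|\langle\mathbf h,f_j\rangle|\to0$ in probability, for large $n$ there is, for every $j$, a typical $h$ with $h\perp f_j$ and $\|\Pi h\|^2=\kappa_1$.

The nonzero eigenvalues of $K$ are at least one, so $\gamma\ge M(K)\ge c$. By (A.7), $\gamma'^2\le\gamma^2+C\Gamma^{-2}$, and then $\|u-u'\|\le C/\Gamma$. The auxiliary risk at size $p_0+j$ is therefore $t_j+O(1/\Gamma)$, uniformly in $j$.

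Choose $\Gamma$ large and $\delta$ small in terms of $\varepsilon$. The event $\mathcal E$ of Lemma A.2 does not depend on the typical vector $h$. On it, the data are separable at size $p_0+1$, and $|\mathcal R_{p_0+j}-t_j|\le\varepsilon$ for all $j$. ∎
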